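# A Staircase of Minimax Exponents for Graph Estimation in Well-Conditioned Conditional Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A density model for covariates $X\in\mathbb R^d$ and a conditional Gaussian graphical model for responses $Y\in\mathbb R^p$ together define a graph on all $d+p$ variables. Existing theory for this model allows each response at most $\gamma$ neighbors, leaves the degrees of the covariates free, and covers only edges that touch a response. We study the whole graph. For bounded eigenvalues, a nondegenerate design and $2\le d\le n/4$, we prove upper and lower bounds on the entrywise minimax error for the quadratic part of the log density. Both have the form
$$n^{-1/2}+\max_{k\ge0}\ \min\big\{(\gamma/\sqrt n)^k,\ n^{-1/2}(p/n)^{(k+1)/2}\big\},$$
up to logarithmic factors in front and in the two ratios, with the first ratio capped at a constant below one. The bounds determine the minimax exponent for all polynomially growing $p$ and $\gamma$, except when both $p=n^{1+o(1)}$ and $\gamma\ge n^{1/2-o(1)}$. This exponent has infinitely many phases. The upper bound is attained in polynomial time without a model for $X$, and the lower bound holds with two Gaussian covariates. The same bounds hold for the noise variance of a dense Gaussian regression whose design has an unknown, well-conditioned, sparse precision matrix.

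## 1 Introduction

How many observations are needed to estimate a sparse graph is a basic question about graphical models. For the Gaussian graphical model, the usual answer is stated in terms of the maximum degree (Meinshausen and Bühlmann 2006, Ravikumar et al. 2011). When every variable has at most $\gamma$ neighbors and the eigenvalues are bounded, Ren et al. (2015) estimated all entries of the precision matrix with error of order $\sqrt{\log p/n}+\gamma\log p/n$. Bradic, Fan and Zhu (2022) showed, in regression form, that an edge can be tested when just one endpoint has few neighbors. Methods for networks with hubs are also available (Tan et al. 2014). These results do not give the optimal error for an edge between two hubs.

Such edges arise whenever a network is adjusted for covariates, since a covariate such as age may affect every response. The conditional Gaussian graphical model (cGGM) describes responses $Y$ given covariates $X$ through a precision matrix $\Lambda$ and a coupling matrix $\Theta$ (Sohn and Kim 2012, Wytock and Kolter 2013). Luo, Liu and Wang (2019) combined it with a smoothing spline model for the density of $X$, in order to estimate the joint density and its graph. They called this the cSScGG model. Under an incoherence condition, they recovered the edges that touch $Y$ from order $\gamma^4\log(pd)$ observations, where $\gamma$ bounds the degrees of the responses only. They pointed out that edges within $X$ depend on the additional matrix $\Theta\Lambda^{-1}\Theta^T$, and proposed a plug-in procedure without an error bound.

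This matrix is a quadratic functional of dense vectors in an unknown metric. The same type of functional gives the noise variance, and hence the heritability, in a dense regression. With a known design covariance and $n\le p\le n^2$, the optimal error is $\sqrt p/n$ (Dicker 2014, Verzelen and Gassiat 2018). Verzelen and Gassiat retained this rate for unknown precision matrices of degree at most $\sqrt{p/(n\log p)}$. They ruled out consistency for unstructured designs with $p$ much larger than $n$. Kong and Valiant (2018), Sankaranarayanan et al. (2025) and Lu (2026) also study functionals under unstructured designs. To our knowledge, the minimax rate between the very sparse and the unstructured cases has not been determined.

We find this rate, up to logarithms and under eigenvalue bounds, for both the graph and the regression problem. As $\gamma$ grows, it alternates between powers of $\gamma/\sqrt n$ and plateaus that do not depend on $\gamma$. On the polynomial scale, consistent entrywise estimation for the whole graph requires
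$$n\approx\min\{p,\ \sqrt p+\gamma^2\}$$
observations. Thus two hubs can raise the requirement from about $\gamma$ to about $\gamma^2$, and sparsity no longer lowers this exponent once $\gamma\ge\sqrt p$.

Our estimator is a thresholded Neumann series. It belongs to the family of higher-order corrections of Robins et al. (2008) and Kong and Valiant (2018). The main work lies in the lower bound. We hide the sign of an interaction at the end of a chain of latent factors, and control what the data reveal about it by information percolation (Abbe and Boix-Adserà 2020, Polyanskiy and Wu 2020). The factors make the graph dense. We then replace it by a sparse random graph that the data cannot distinguish from a slightly perturbed version of the dense one. This step combines Lindeberg's replacement method with moment matching, as used for other functionals by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

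Section 2 describes the model and the estimator, and Section 3 turns the estimator into a graph. Section 4 states the upper and lower bounds. Section 5 treats regression. All proofs are in the appendices.

## 2 Estimation in the cSScGG Model

### 2.1 The Model and Its Quadratic Part

Let $Z=(X^T,Y^T)^T$, where $X\in\mathbb R^d$ has density proportional to $e^{\eta(x)}$ and
$$Y\mid X=x\ \sim\ N(Bx,\Sigma),\qquad \Sigma=\Lambda^{-1},\qquad B=-\Lambda^{-1}\Theta^T .$$
With $G=(B,-I_p)$, the joint log density is $\eta(x)-z^T\Psi z/2$ plus a constant, where
$$\Psi=G^T\Lambda G=\begin{pmatrix}\Delta&\Theta\\ \Theta^T&\Lambda\end{pmatrix},\qquad \Delta=\Theta\Lambda^{-1}\Theta^T .\tag{1}$$
We observe $n$ independent copies of $Z$ and wish to estimate every entry of $\Psi$.

Throughout, $\ell=\log(np)$, and $M\ge2$ is the eigenvalue bound in Assumption 1 below. The tuning constants $C_0,C_1,C_2$ depend only on $M$ and are chosen sufficiently large, in that order. Put $K=\lceil M^2\log n\rceil$.

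### 2.2 Pilot Estimation

Split the sample into two halves, taking $n$ even for convenience. On half $r\in\{1,2\}$, let $\hat B_r$ be the least squares estimate of $B$, and put $\hat G_r=(\hat B_r,-I_p)$.

Express the residuals of each half in an orthonormal basis of its residual space. Given the covariates, this yields $n/2-d$ independent $N(0,\Sigma)$ vectors per half, independent of $\hat B_1$ and $\hat B_2$. Let $S_0$ be the uncentered sample covariance of the vectors from the first half. Divide those from the second half into $K$ equal groups, discarding any remainder, and call their sample covariances $S_1,\dots,S_K$.

Following Cai, Liu and Luo (2011), compute
$$\hat w_i\in\arg\min\big\{\|w\|_1:\ \|S_0w-e_i\|_\infty\le C_0\sqrt{\ell/n}\big\},\qquad i=1,\dots,p.$$
Following Yuan (2010), let $P$ be a symmetric matrix closest to $(\hat w_1,\dots,\hat w_p)$ in the maximum absolute column sum. If $C_1\gamma\sqrt{\ell/n}>1/2$, or if one of the programs is infeasible, use $P=I/M$ instead.

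### 2.3 The Thresholded Series Estimator

With high probability the pilot gives a convergent expansion
$$\Psi=\sum_{k\ge0}T_k,\qquad T_k=G^TP(I-\Sigma P)^kG .$$
Replacing each unknown factor by a separate estimate gives
$$\hat T_k=\hat G_1^TP(I-S_1P)\cdots(I-S_kP)\hat G_2 .$$
When $p>n$, the noise in $\hat T_k$ grows with $k$ while the bound on $T_k$ shrinks. We therefore threshold each term at its own noise level:
$$\hat\Psi=\sum_{k=0}^{K-1}\operatorname{soft}_{t_k}(\hat T_k),\qquad t_k=\frac{C_2\ell^2}{\sqrt n}(1+\tau)^{k+1},\qquad \tau=C_2\ell\sqrt{p/n}.\tag{2}$$
Here $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$ acts entrywise. Finally we average $\hat\Psi$ with its transpose. The computation consists of linear programs and matrix products, so it takes polynomial time.

## 3 Graph Estimation

Suppose that $\eta$ is twice continuously differentiable on a product of intervals, and fix a positive probability density $\rho$ on that set. Define the strength of the pair $i\ne j$ by
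$$s_{ij}=\begin{cases}\|\partial_i\partial_j\eta-\Delta_{ij}\|_{L^2(\rho)},& i,j\le d,\\ |\Psi_{ij}|,&\text{otherwise.}\end{cases}$$
Then $Z_i$ and $Z_j$ are independent given the remaining variables exactly when $s_{ij}=0$.

Substitute $\hat\Psi$ and any estimate $\hat\eta$ to obtain $\hat s_{ij}$. Suppose that the mixed derivatives of $\hat\eta$ have $L^2(\rho)$ error at most $\varepsilon_1$ and the entries of $\hat\Psi$ have error at most $\varepsilon_2$. By the triangle inequality, the rule $\hat s_{ij}>\varepsilon_1+\varepsilon_2$ selects no false edge. It also selects every edge of strength greater than $2(\varepsilon_1+\varepsilon_2)$. The quantity $\varepsilon_1$ comes from a $d$-dimensional density problem that does not involve $Y$. Our results concern $\varepsilon_2$.

When $X\sim N(0,\Sigma_X)$, the joint precision matrix is $\Omega=\Psi+\operatorname{diag}(\Sigma_X^{-1},0)$, and $s_{ij}=|\Omega_{ij}|$. With $\mathbf X$ denoting the $n\times d$ design matrix, we then use
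$$\hat\Omega=\hat\Psi+\operatorname{diag}\{(n-d+2)(\mathbf X^T\mathbf X)^{-1},0\},$$
with entries clipped to $[-M,M]$.

## 4 Theoretical Analysis

### 4.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Constants $C$ depend only on $M$ and may change between occurrences. We take $n,p,\gamma\ge2$.

**Assumption 1** (Conditional model). The eigenvalues of $\Lambda$ lie in $[1/M,M]$, $\max_i\Delta_{ii}\le M$, and every response has at most $\gamma$ neighbors in the joint graph.

**Assumption 2** (Design). We have $d\le n/4$. With probability at least $1-1/n$, the design matrices of both halves satisfy $\mathbf X_r^T\mathbf X_r\succeq nI/(100M)$.

Let $\mathcal G$ be the class of centered Gaussian laws of $Z$ for which $\Omega$ has eigenvalues in $[1/M,M]$ and every response has at most $\gamma$ neighbors. Its minimax risk is
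$$\mathcal M=\inf_{\tilde\Omega}\ \sup_{\mathcal G}\ \mathbb E\|\tilde\Omega-\Omega\|_\infty .$$

For $0<\kappa<1$ and $\nu>0$, define
$$R_n(\kappa,\nu)=\max\Big\{n^{-1/2},\ \max_{k\ge0}\min\big(\kappa^k,\ n^{-1/2}\nu^{k+1}\big)\Big\}.$$
We evaluate it at
$$\kappa_+=\min\Big\{C\gamma\sqrt{\ell/n},\ 1-M^{-2}\Big\},\qquad \nu_+=C\ell^2\sqrt{p/n},$$
$$\kappa_-=\tfrac12\min\Big\{\frac{\gamma}{\ell^{15}\sqrt n},\ c_0\Big\},\qquad \nu_-=\ell^{-1}\sqrt{p/n},$$
where $c_0$ is a small absolute constant.

### 4.2 Error Bounds for the Estimated Parameters

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge C\ell^2$. With probability at least $1-2/n$,*
$$\|\hat\Psi-\Psi\|_\infty\le C\ell^3R_n(\kappa_+,\nu_+).$$
*Moreover, if $2\le d\le n/4$ and $n\ge C\ell^2$, then $\sup_{\mathcal G}\mathbb E\|\hat\Omega-\Omega\|_\infty\le C\ell^3R_n(\kappa_+,\nu_+)$.*

**Remark 1:** i) The first bound requires no incoherence condition and no model for $X$. Its proof uses the sparsity of $\Lambda$ but not that of $\Theta$.

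ii) The estimator uses $\gamma$ only to choose between the two pilots. It therefore adapts to every $\gamma\le\sqrt{n/\ell}/(2C_1)$.

### 4.3 Minimax Rates for Graph Estimation

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n,p,d,\gamma,M\ge2$, every test within $\mathcal G$ of*
$$\Omega_{12}=0\qquad\text{against}\qquad|\Omega_{12}|\ge cR_n(\kappa_-,\nu_-)$$
*has worst-case error probabilities that sum to at least $1/2$. Consequently $\mathcal M\ge(c/8)R_n(\kappa_-,\nu_-)$.*

The bound applies to one prespecified edge between two covariates, and to all procedures regardless of their running time. Together, the two theorems give the minimax exponent.

**Corollary 1.** *Fix $M\ge2$. Let $2\le d\le n/4$, $p=n^{a+o(1)}$ and $\gamma=n^{b+o(1)}$, with $a>0$ and $b\ge0$. Unless both $a=1$ and $b\ge1/2$, we have $\mathcal M=n^{-\varphi(a,b)+o(1)}$, where*
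$$\varphi(a,b)=\min\Big\{\frac12,\ \min_{k\ge0}\max\Big(k\big(\tfrac12-b\big)_+,\ \frac{1-(k+1)(a-1)}2\Big)\Big\}.$$

For example, $p=n^{4/3}$ gives five phases.

| Range of $b$ | $[0,\frac16]$ | $[\frac16,\frac13]$ | $[\frac13,\frac5{12}]$ | $[\frac5{12},\frac12]$ | $\ge\frac12$ |
|---|---|---|---|---|---|
| Risk, up to $n^{o(1)}$ | $\sqrt p/n$ | $\gamma/\sqrt n$ | $p/n^{3/2}$ | $\gamma^2/n$ | $1$ |

The number of phases grows without bound as $a$ decreases to one.

**Corollary 2.** *Fix $M\ge2$ and $\epsilon>0$. Let $n\to\infty$ with $2\le d\le n/4$.*

1. *If $n\ge\ell^{10}\min\{p,\sqrt p+\gamma^2\}$, then $\mathcal M\to0$.*
2. *If $p\ge n^{1+\epsilon}$ and $n\le\ell^{-31}(\sqrt p+\gamma^2)$, then $\mathcal M$ stays bounded away from zero.*

**Remark 2:** Under the degree and eigenvalue conditions alone, no sample size polynomial in $\gamma$ and $\log(pd)$ suffices for the edges within $X$. This differs from the edges treated in Theorem 1 of Luo, Liu and Wang (2019).

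**Remark 3:** We do not determine the sharp logarithmic factors, and their powers have not been optimized. In the case excluded from Corollary 1, both theorems remain valid but need not match.

## 5 Application to Dense Linear Regression

Let $V=\beta^TY+\xi$, where $Y\sim N(0,\Lambda^{-1})$ and $\xi\sim N(0,\sigma^2)$ are independent. Here $\Lambda$ denotes the marginal precision matrix of $Y$. Let $\mathcal R$ be the class in which $\operatorname{Var}(V)\le M$, the eigenvalues of $\Lambda$ lie in $[1/M,M]$, and each row of $\Lambda$ has at most $\gamma$ nonzero off-diagonal entries. The vector $\beta$ may be dense.

With $v=\mathbb E(YV)$, we have $\sigma^2=\operatorname{Var}(V)-v^T\Lambda v$. Divide the sample into four parts. Use two of them for sample averages $\hat v_1,\hat v_2$, one for $S_0$, and one for $S_1,\dots,S_K$. Apply (2) with $\hat v_r$ in place of $\hat G_r$. Subtract the result from the sample mean of $V^2$ and clip to $[0,M]$.

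**Theorem 3.** *For $M\ge2$ and $n\ge C\ell^2$,*
$$\frac c8R_n(\kappa_-,\nu_-)\ \le\ \inf_{\tilde\sigma^2}\sup_{\mathcal R}\mathbb E|\tilde\sigma^2-\sigma^2|\ \le\ C\ell^3R_n(\kappa_+,\nu_+),$$
*and the estimator just described attains the upper bound. The exponent in Corollary 1 also applies to this risk.*

**Remark 4:** Let $1<a<2$. The known-design rate $\sqrt p/n$ retains its exponent exactly when $b\le(a-1)/2$. The degree restriction of Verzelen and Gassiat (2018, Section 4.1) is therefore sharp on the polynomial scale. Their Proposition 4.1, used with the pilot above, bounds the plug-in error by order $\sqrt p/n+\gamma\sqrt{\ell/n}$. For $b<1/2$, this bound has the optimal exponent exactly when $b\le a-1$. When $a-1<b<1/2$, the series estimator improves on it by a power of $n$.

## Appendix A: Proofs of the Upper Bounds

**Lemma 1.** *Let $S$ be the sample covariance of $n'$ independent $N(0,\Gamma)$ vectors in $\mathbb R^p$. Let $v,w$ be fixed unit vectors and $1\le t\le n'$. With probability at least $1-Ce^{-t}$,*
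$$|v^T(S-\Gamma)w|\le C\|\Gamma\|\sqrt{t/n'},\qquad \|(S-\Gamma)w\|\le C\|\Gamma\|\sqrt{(p+t)/n'}.$$

*Proof.* Writing each observation as $\Gamma^{1/2}$ times a standard normal vector reduces both claims to $\Gamma=I$. The first is Bernstein's inequality. For the second, $(S-I)w$ has the law of $(A/n'-1)w+\sqrt A\,g/n'$. Here $A\sim\chi^2_{n'}$, and $g$ is an independent standard normal vector in $w^\perp$. Apply chi-square tail bounds to $A$ and $\|g\|^2$. ∎

**Lemma 2** (Pilot). *Suppose that $\Lambda$ satisfies the eigenvalue and degree bounds, $S_0$ uses $n'\ge\lfloor n/4\rfloor$ vectors, and $n\ge C\ell^2$. With probability at least $1-1/(2n)$, we have $P\succ0$, $\|P\|\le2M$, and*
$$\|H\|\le\kappa_+,\qquad\text{where } H=I-P^{1/2}\Sigma P^{1/2}.$$

*Proof.* If $C_1\gamma\sqrt{\ell/n}>1/2$, then $H=I-\Sigma/M$ has norm at most $1-M^{-2}$. This equals $\kappa_+$ when the constant in $\kappa_+$ is at least $2C_1$.

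In the other case, Lemma 1 and a union bound show that every column $\Lambda e_i$ is feasible, with probability at least $1-1/(4n)$. Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, except with probability exponentially small in $n'$,
$$(v^TS_0v)^{1/2}\ge\tfrac14(v^T\Sigma v)^{1/2}-9\big(\max_i\Sigma_{ii}\log p/n'\big)^{1/2}\|v\|_1\quad\text{for all }v.$$
Take $v=\hat w_i-\Lambda e_i$. Minimality of $\|\hat w_i\|_1$ gives $\|v\|_1\le2\sqrt{\gamma+1}\,\|v\|$. Since $\gamma\ell/n\le1/(4C_1^2)$, for large $C_1$ we obtain
$$\|v\|^2/(64M)\le v^TS_0v\le2C_0\sqrt{\ell/n}\,\|v\|_1 .$$
Hence $\|v\|_1\le512C_0M(\gamma+1)\sqrt{\ell/n}$.

Symmetrization at most doubles the maximum column sum of the error, and that sum bounds the operator norm of a symmetric matrix. Therefore
$$\|I-\Sigma^{1/2}P\Sigma^{1/2}\|\le M\|P-\Lambda\|\le C_1\gamma\sqrt{\ell/n}\le\tfrac12 .$$
This gives $P\succ0$ and $\|P\|\le2M$. The matrix on the left has the same eigenvalues as $H$. ∎

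**Proof of Theorem 1.** Condition on a design as in Assumption 2 and a pilot as in Lemma 2. Fix $k<K$ and two columns $v,w$ of $G$. Their norms are at most $M$, because $\|Be_i\|^2\le M\Delta_{ii}$. Put $x=P^{1/2}v$ and $y=P^{1/2}w$. Define $\hat x$ and $\hat y$ in the same way from $\hat G_1$ and $\hat G_2$. The errors $\hat x-x$ and $\hat y-y$ are independent centered Gaussian vectors with covariance at most $CI/n$.

Let $\hat H_j=I-P^{1/2}S_jP^{1/2}$, $y_k=\hat y$, and $y_{j-1}=\hat H_jy_j$. The chosen entries of $T_k$ and $\hat T_k$ are $x^TH^ky$ and $\hat x^Ty_0$. Their difference telescopes:
$$\hat x^Ty_0-x^TH^ky=(\hat x-x)^Ty_0+\sum_{j=1}^k(H^{j-1}x)^T(\hat H_j-H)y_j+(H^kx)^T(\hat y-y).\tag{3}$$
The vector $y_j$ is independent of $S_j$, and $y_0$ is independent of $\hat x$.

Each group has at least $n/(C\ell)$ observations. Apply Lemma 1 conditionally with $t=6\ell$, together with Gaussian tail bounds for $\hat x$ and $\hat y$. We obtain
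$$\|y_k\|\le C(1+\tau),\qquad \|y_{j-1}\|\le(1+\tau)\|y_j\|,$$
and each term of (3) is at most $C\ell n^{-1/2}(1+\tau)^{k+1}$ in absolute value. There are at most $C\ell$ terms. A union bound over at most $CK^2(p+d)^2$ events shows that, with probability at least $1-1/(2n)$,
$$\|\hat T_k-T_k\|_\infty\le t_k\quad\text{for all }k<K .$$

If $|\hat z-z|\le t$, then $|\operatorname{soft}_t(\hat z)-z|\le\min(|z|,2t)$. We also have $\|T_k\|_\infty\le C\kappa_+^k$ and $\kappa_+^K\le1/n$. Consequently
$$\|\hat\Psi-\Psi\|_\infty\le\sum_{k<K}\min(C\kappa_+^k,2t_k)+C/n .$$
If $\tau\le1/K$, then $(1+\tau)^{k+1}\le e$. Otherwise $1+\tau\le2K\tau\le\nu_+$. In either case each summand is at most $C\ell^2R_n(\kappa_+,\nu_+)$, which proves the first claim.

Laws in $\mathcal G$ satisfy Assumption 1, because $\Lambda=\Omega_{YY}$ and $\Delta\preceq\Omega_{XX}$. They satisfy Assumption 2 for large $n$. Indeed, the least singular value of an $(n/2)\times d$ standard normal matrix exceeds $\sqrt{n/2}-\sqrt d-0.1\sqrt n\ge0.1\sqrt n$ with probability at least $1-e^{-n/200}$.

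The inverse of each $2\times2$ principal block of $(\mathbf X^T\mathbf X)^{-1}$ is Wishart with $n-d+2$ degrees of freedom. Its scale matrix is the inverse of the corresponding block of $\Sigma_X^{-1}$. By Lemma 1, the estimate of $\Sigma_X^{-1}$ has entrywise error at most $C\sqrt{\ell/n}$ with probability at least $1-1/n$. Because of the clipping, the exceptional events contribute at most $C/n$ to the risk. ∎

**Proof of the upper bound in Theorem 3.** We have $\|v\|^2\le Mv^T\Lambda v\le M^2$. The covariance of $(V,Y)$ has norm at most $2M$. Applying Lemma 1 to this vector gives
$$|(\hat v_r-v)^Tz|\le C\sqrt{\ell/n}\,\|z\|\quad\text{for fixed }z,\qquad \|\hat v_r-v\|\le C\sqrt{(p+\ell)/n},$$
with probability at least $1-Ce^{-6\ell}$. Apart from independence, these are the only properties of $\hat x$ and $\hat y$ used in (3), so the preceding proof applies. Estimating $\operatorname{Var}(V)$ adds at most $Cn^{-1/2}$ to the risk. ∎

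## Appendix B: Proofs of the Lower Bounds

We first construct dense models that are hard to distinguish, and then make them sparse. Write $\mathrm{TV}$ for total variation distance and $\mathbb P_\Omega$ for the law of $n$ independent $N(0,\Omega^{-1})$ vectors. If $\Omega$ is not positive definite, set $\mathbb P_\Omega=\mathbb P_I$. A $p\times p$ matrix added to a $(p+2)\times(p+2)$ matrix is understood to occupy the $Y$ block.

### B.1 A Chain of Latent Factors

Fix $k\ge0$ and disjoint blocks $I_0,\dots,I_k\subset\{1,\dots,p\}$ of size $m=\lfloor p/(k+1)\rfloor$. Let $u_j$ be independent and uniform on the unit sphere of $\mathbb R^{I_j}$, and put $U=(u_0,\dots,u_k)$. For a sign $\omega$ and numbers $0<\alpha^2,\kappa\le c_0$, define
$$B=\alpha(u_0,\ \omega u_k),\qquad F=\kappa\sum_{j=1}^k(u_{j-1}+u_j)(u_{j-1}+u_j)^T=UAU^T .$$
The matrix $A$ is positive semidefinite and tridiagonal, with off-diagonal entries $\kappa$ and norm at most $4\kappa$.

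The diagonal of $\Delta=B^T(I+F)^{-1}B$ depends on neither $\omega$ nor $U$. The cofactor formula for the corner entry of $(I+A)^{-1}$, together with Hadamard's inequality, gives
$$\Delta_{12}=\omega\delta,\qquad \delta=\frac{\alpha^2(-\kappa)^k}{\det(I+A)},\qquad|\delta|\ge\alpha^2(\kappa/2)^k .\tag{4}$$

We use two centered Gaussian models for $(X_1,X_2,Y)$.

- **Graph model.** The precision matrix of $X$ has unit diagonal and off-diagonal entry $\delta$, and $Y\mid X\sim N(BX,I+F)$. The $(1,2)$ entry of the joint precision matrix is $(1+\omega)\delta$.
- **Regression model.** Here $X\sim N(0,I_2)$ and $Y\mid X\sim N(BX,I+F-BB^T)$. The response $V=(X_1+X_2)/\sqrt2$ has variance $1-(\Delta_{11}+\Delta_{22})/2-\omega\delta$ given $Y$.

In either model, call the joint precision matrix $\Omega_{\omega,U}$. Fix $c_0\le1/8$ so small that $\|\Omega_{\omega,U}-I\|\le1/8$.

The conditional precision of $Y$ in the first model and its marginal precision in the second both equal
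$$(I+F)^{-1}=I+D,\qquad\text{where }\|D\|_\infty\le4\kappa\|U\|_\infty^2 .\tag{5}$$
The bound holds because $D=U\{(I+A)^{-1}-I\}U^T$ and the $u_j$ have disjoint supports.

We need the following case of the main theorem of Abbe and Boix-Adserà (2020).

**Information percolation bound.** *Put independent uniform signs $s_v$ on the vertices of a finite graph. On each edge $e=\{v,w\}$, observe $O_e=\theta_es_vs_w+N(0,1)$, with independent noises and known $\theta_e$. Then $\mathbb E\{\mathbb E(s_vs_{v'}\mid O)^2\}$ is at most the probability that $v$ and $v'$ are connected when each edge is opened independently with probability $\mathbb E\tanh^2(\theta_eO_e)$.*

The opening probability is at most $\min\{1,\theta_e^2(1+\theta_e^2)\}\le2\theta_e^2$.

**Lemma 3** (The sign is hidden). *Let $E$ be a fixed symmetric $p\times p$ matrix with $\|E\|\le1/8$. In either model, let $\mathbb Q_\omega$ be the law of $n$ independent $N(0,\Omega_{\omega,U}^{-1}+E)$ vectors, averaged over $U$. If $\vartheta=4608n/m\le1/2$, then*
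$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)^2\le2n\alpha^4\kappa^{2k}\vartheta^{k+1}.$$

*Proof.* For observation $t$, put
$$f_{0t}=\alpha X_{1t},\qquad f_{jt}=\sqrt\kappa\,g_{jt}\ \ (1\le j\le k),\qquad f_{k+1,t}=\omega\alpha X_{2t},$$
where the $g_{jt}$ are independent standard normal variables. Then $Y_t$ equals $\sum_{j=0}^k(f_{jt}+f_{j+1,t})u_j$ plus Gaussian noise with covariance
$$\tfrac14I+\tfrac14I+\Big(\tfrac14I-\sum_j\lambda_ju_ju_j^T\Big)+\big(\tfrac14I+E\big).$$
The numbers $\lambda_j\in[0,1/4]$ are known and do not depend on $\omega$. They vanish in the graph model. On block $j$, the third term equals $(\frac14-\lambda_j)I+\lambda_j(I-u_ju_j^T)$.

The data can therefore be simulated, without knowing $\omega$ or $U$, from the following observations:

1. the covariates;
2. for each $j$, a sample of size $n$ from $N(0,I-u_ju_j^T)$ on $\mathbb R^{I_j}$;
3. for each $j,t$, the two vectors $f_{jt}u_j+N(0,I/4)$ and $f_{j+1,t}u_j+N(0,I/4)$ on $\mathbb R^{I_j}$.

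It suffices to bound the distance for these observations.

Condition on item 2. By rotation invariance, $u_j$ is then uniform on the unit sphere of the orthogonal complement of its $n$ revealed vectors. That space has dimension $m'=m-n\ge m/2$. Write $u_{ji}$ for the coordinates of $u_j$ in an orthonormal basis of it. The components of item 3 outside that space are pure noise and can be dropped.

Now condition also on the covariates and on all $|u_{ji}|$ and $|g_{jt}|$, and give $\omega$ the uniform prior. The remaining unknowns are independent uniform signs. Form a graph with the following vertices:

- a loading vertex for each $u_{ji}$, carrying its sign;
- a factor vertex for each $g_{jt}$, carrying its sign and joined to all loading vertices in blocks $j-1$ and $j$;
- a source with sign $+1$, joined to block $0$;
- a sink with sign $\omega$, joined to block $k$.

Item 3 has the form required by the percolation bound. A factor edge has $\theta_e^2=4\kappa g^2u^2$, where $g$ and $u$ are the variables at its ends. After reduction by sufficiency, a source edge has $\theta_e^2=4\alpha^2u^2\sum_tX_{1t}^2$. A sink edge has the same form with $X_{2t}$.

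Multiplying all signs by one independent uniform sign leaves the observations unchanged. It makes all signs independent and uniform, with $\omega$ equal to the product of the source and sink signs. Since total variation equals $\mathbb E|\mathbb E(\omega\mid\text{observations})|$, its square is at most the expected number of open self-avoiding paths from source to sink.

Such a path visits $r\ge k$ distinct factor vertices and $r+1$ distinct loading vertices. There are at most $m'(4nm')^r$ of these paths. Each interior vertex lies on two edges of the path. Averaging the product of the bounds $2\theta_e^2$ over the conditioned variables gives three independent contributions.

- Each factor vertex contributes $\mathbb E(8\kappa g^2)^2=192\kappa^2$.
- The loading vertices contribute at most $(3/m'^2)^{r+1}$. Indeed, write a standard normal vector as its length times a uniform direction. The mean product of fourth powers of $s$ distinct coordinates of the direction is then $3^s/\mathbb E(\chi^2_{m'})^{2s}\le(3/m'^2)^s$.
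- The source and sink contribute at most $64\alpha^4\cdot12n^2$, since $\operatorname{Var}(X_i)\le2$.

The expected number of open paths is thus at most
$$\sum_{r\ge k}n\alpha^4\kappa^{2r}(2304n/m')^{r+1}\le2n\alpha^4\kappa^{2k}\vartheta^{k+1}.\qquad∎$$

The next lemma moves a known perturbation from the precision matrix to the covariance matrix.

**Lemma 4.** *Fix $U$, $\omega$ and a symmetric $E$ with $\|E\|\le1/8$, and write $\Omega=\Omega_{\omega,U}$. Let $Z\sim N(0,(\Omega+E)^{-1})$. The total variation distance between $n$ independent copies of $(I+E)Z$ and $n$ independent $N(0,\Omega^{-1}+E)$ vectors is at most an absolute constant times*
$$\sqrt n\,\big(\|U^TEU\|_F+\|EU\|_F^2\big).$$

*Proof.* Put $\tilde U=\operatorname{diag}(I_2,U)$, which has orthonormal columns. Then $\Omega=I+\tilde UN\tilde U^T$ for some $N$ with $\|N\|\le1/8$. Let $Q=\tilde U^T(I+E)^{-1}\tilde U$. The Woodbury identity gives
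$$\operatorname{Cov}\{(I+E)Z\}=I+E-\tilde UN(I+QN)^{-1}\tilde U^T,$$
$$\Omega^{-1}+E=I+E-\tilde UN(I+N)^{-1}\tilde U^T.$$
These matrices have eigenvalues in $[1/2,2]$, and they differ by at most $\|Q-I\|_F$ in Frobenius norm. The identity $(I+E)^{-1}=I-E+E(I+E)^{-1}E$ yields
$$\|Q-I\|_F\le\|U^TEU\|_F+2\|EU\|_F^2.$$
The Gaussian Kullback–Leibler formula and Pinsker's inequality finish the proof. ∎

### B.2 Replacing a Dense Graph by a Sparse One

A small shift of a sparse random variable destroys its sparsity. The following lemma restores sparsity while keeping many moments.

**Lemma 5** (Moment matching). *Let $J\ge2$ be even, $h>0$ and $0<q\le1/2$. There is a symmetric law $\mu$ on $[-h,h]$ with $\mu\{0\}=1-q$ and the following property. For every $|x|\le qh/(4J^3)$, there is a law $\mu_x$ on $[-h,h]$ such that $\mu_x\{0\}\ge1-2q$ and*
$$\int f\,d\mu_x=\int f(y+x)\,\mu(dy)$$
*for every polynomial $f$ of degree at most $J$.*

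*Proof.* By scaling, take $h=1$. The Chebyshev nodes $z_i=\cos\phi_i$, with $\phi_i=(2i+1)\pi/(2J+2)$ and $0\le i\le J$, are symmetric and include zero. Let $\mu$ give mass $q/J$ to each nonzero node and the rest to zero.

The Lagrange polynomials of these nodes satisfy
$$L_i(\cos\phi)=\frac1{J+1}\Big\{1+2\sum_{r=1}^J\cos(r\phi_i)\cos(r\phi)\Big\},$$
so $|L_i|\le2$ on $[-1,1]$. Markov's polynomial inequality gives $|L_i^{(r)}|\le2J^{2r}$ there. By Taylor's formula, for $|y|\le1$,
$$|L_i(y+x)-L_i(y)|\le2(e^{J^2|x|}-1)\le4J^2|x|\le q/J .$$

Define $\mu_x\{z_i\}=\int L_i(y+x)\mu(dy)$. Lagrange interpolation gives the required identity, and in particular total mass one. Since $\int L_i\,d\mu=\mu\{z_i\}$, each nonzero node has mass in $[0,2q/J]$. The mass at zero is therefore at least $1-2q$. ∎

**Lemma 6** (Replacement). *Let $\|\Omega-I\|\le1/8$. Let $W,W'$ be random symmetric $p\times p$ matrices with zero diagonal. Suppose that in each matrix the entries above the diagonal are independent, centered, bounded by $2h$, and of variance at most $qh^2$. Suppose that corresponding entries of $W$ and $W'$ have the same first $J$ moments.*

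*If $h\le1/(32\sqrt n)$ and $\ell(h+pqh^2)$ is below a small absolute constant, then each matrix has norm at most $1/8$ with probability at least $1-(np)^{-3}$, and*
$$\mathrm{TV}\big(\mathbb E\,\mathbb P_{\Omega+W},\ \mathbb E\,\mathbb P_{\Omega+W'}\big)\le p^2\{2^{1-J}+(np)^{-3}\}.$$

*Proof.* The matrix Bernstein inequality (Tropp 2012) gives
$$\Pr(\|W\|>x)\le2p\exp\Big\{-\frac{x^2/2}{pqh^2+2hx/3}\Big\}.$$
This proves the norm bound. The same bound holds for any hybrid of independent versions of $W$ and $W'$, and remains true when one symmetric pair of entries is set to zero.

Replace the entries of $W$ by those of $W'$, one symmetric pair at a time. At the pair $(i,i')$, condition on all other entries. Let $\Omega^\circ$ be $\Omega$ plus those entries. Except with probability $(np)^{-3}$, we have $\Omega^\circ\succeq I/2$.

For an event $\mathcal A$, put $f(y)=\mathbb P_{\Omega^\circ+yN}(\mathcal A)$, where $N=e_ie_{i'}^T+e_{i'}e_i^T$. The Gaussian density formula extends $f$ holomorphically to a neighborhood of the disc $|y|\le r=1/(8\sqrt n)$. Let $\lambda_1,\lambda_2\in[-2,2]$ be the nonzero eigenvalues of $(\Omega^\circ)^{-1}N$. Integrating the modulus of the density gives, on this disc,
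$$|f(y)|\le\prod_{s=1}^2\Big\{1+\frac{(\lambda_s\operatorname{Im}y)^2}{(1+\lambda_s\operatorname{Re}y)^2}\Big\}^{n/4}\le2 .$$
By Cauchy's estimate, the $j$th Taylor coefficient of $f$ is at most $2r^{-j}$ in modulus.

The first $J$ moments agree and $2h\le r/2$. The two expectations of $f$ therefore differ by at most $4\sum_{j>J}2^{-j}=2^{2-J}$. Summing over fewer than $p^2/2$ pairs proves the lemma. ∎

### B.3 Proof of Theorem 2 and the Lower Bound in Theorem 3

Write $R=R_n(\kappa_-,\nu_-)$.

*Reduction.* A separation of order $n^{-1/2}$ follows from Pinsker's inequality with two hypotheses. For the graph, change the $(1,2)$ and $(2,1)$ entries of $\Omega=I$. For regression, take $\beta=0$ and change $\sigma^2=1$. Since $R\le1$, this also covers all bounded $n$ after lowering $c$.

We may therefore assume that $n$ exceeds any needed absolute constant and that $R>n^{-1/2}$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in the other parameters.

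Choose $k$ with $R=\min(\kappa_-^k,n^{-1/2}\nu_-^{k+1})$. Then $\nu_->1$ and $\kappa_-^k>n^{-1/2}$. It follows that
$$p>n\ell^2,\qquad k+1\le\ell,\qquad m\ge p/(2\ell),\qquad\text{and}\quad\gamma>\ell^{15}\ \text{ if }k\ge1 .$$
In particular, $\vartheta=o(1)$ and $(2\sqrt\vartheta)^{-1}\ge\nu_-$. Set
$$\kappa=2\kappa_-,\qquad\alpha^2=c_0\min\{1,\ \kappa^{-k}n^{-1/2}\vartheta^{-(k+1)/2}\}.$$
By (4), $|\delta|\ge c_0R$. By Lemma 3, $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le\sqrt2c_0<1/4$ for every symmetric $E$ with $\|E\|\le1/8$.

*The sparse priors.* If $k=0$, then $D=0$ and the models are already sparse, so take $E=W'=0$. For $k\ge1$, let $J$ be the least even integer with $J\ge5\ell$, and put
$$h=n^{-1/2}\ell^{-8},\qquad q=\kappa\ell^6/(ph).$$
Then $q\le\ell^{14}/\sqrt p=o(1)$, $pq\le\gamma/\ell$, and $pqh^2\le n^{-1/2}\ell^{-2}$.

A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $x$ in absolute value with probability at most $2e^{-mx^2/2}$. Hence $\|U\|_\infty^2\le8\ell/m$ with probability $1-o(1)$. On this event, (5) gives
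$$\|D\|_\infty\le64\kappa\ell^2/p\le qh/(4J^3).$$

Given such a $U$, draw $\tilde E_{ii'}\sim\mu_{D_{ii'}}$ independently for $i<i'$. Let $W'$ be symmetric with zero diagonal and $W'_{ii'}=\tilde E_{ii'}-D_{ii'}$. For other $U$, put $W'=0$. The prior under sign $\omega$ is the law of $\Omega_{\omega,U}+W'$.

For comparison, let $E$ be symmetric with zero diagonal and independent entries of law $\mu$, independent of $U$. By Lemma 5, the pair $(E,W')$ satisfies the conditions of Lemma 6, given any $U$ in the event above.

*The priors lie in the required classes.* The number of nonzero entries in a row of $\tilde E$ is a sum of independent indicators with mean at most $2\gamma/\ell$. By Chernoff's bound, with probability $1-o(1)$ every row has at most $\gamma/2\le\gamma-2$ of them. With probability $1-o(1)$, the perturbed precision matrix also has eigenvalues in $[3/4,5/4]$.

In the graph model, the off-diagonal part of the perturbed $Y$ block is $\tilde E$. Each response has at most two further neighbors, $X_1$ and $X_2$. After adjoining independent standard normal covariates $X_3,\dots,X_d$, the law belongs to $\mathcal G$. The $(1,2)$ entry is still exactly $(1+\omega)\delta$.

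In the regression model, adding $W'$ to the $Y$ block leaves the law of $X$ given $Y$ unchanged. It adds $W'$ to the marginal precision of $Y$, whose off-diagonal part becomes $\tilde E$. The law of $(V,Y)$ thus belongs to $\mathcal R$. The two values of $\sigma^2$ are nonrandom and differ by $2|\delta|$.

*The priors cannot be distinguished.* By Lemma 6, replacing $W'$ by $E$ changes each mixture by $o(1)$ in total variation. Now reveal $E$, which can only increase the distance between the two signs. On the event $\|E\|\le1/8$, multiply the observations by the invertible matrix $I+E$.

For every $U$,
$$\mathbb E\|U^TEU\|_F\le(k+1)\sqrt{2q}\,h,\qquad\mathbb E\|EU\|_F^2\le(k+1)pqh^2 .$$
Both bounds are at most $n^{-1/2}\ell^{-1}$. By Lemma 4, the transformed mixtures are within $o(1)$ of $\mathbb Q_+$ and $\mathbb Q_-$, on average over $E$. The original mixtures are therefore at distance at most $1/4+o(1)$.

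Conditioning each prior on membership in its class costs a further $o(1)$, so the final distance is at most $1/2$. Every test then has error probabilities summing to at least $1/2$, at separation $2|\delta|\ge2c_0R$. Thresholding an estimator at the midpoint gives a test. Its worst-case risk is therefore at least one eighth of the separation. ∎

## Appendix C: Proofs of the Corollaries

**Proof of Corollary 1.** We have $\kappa_\pm=n^{-(1/2-b)_++o(1)}$ and $\nu_\pm=n^{(a-1)/2+o(1)}$. It suffices to show that only boundedly many $k$ matter in $R_n$.

If $a<1$, every term is at most $n^{-1/2}$. If $b<1/2$, the same holds for all $k$ beyond a fixed index. If $a>1$, then $n^{-1/2}\nu_\pm^{k+1}\ge1$ beyond a fixed index, and from there the terms equal $\kappa_\pm^k$ and decrease. In each case, taking exponents in Theorems 1 and 2 gives $\varphi(a,b)$. The same argument applies to Theorem 3. ∎

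**Proof of Corollary 2.** If $n\ge\ell^{10}p$, then eventually $\nu_+<1$, and the upper bound is $C\ell^3n^{-1/2}\le C\ell^{-2}$. If $n\ge\ell^{10}(\sqrt p+\gamma^2)$, the upper bound is at most
$$C\ell^3\big(n^{-1/2}+\ell^2\sqrt p/n+\kappa_+\big)\le C\ell^{-3/2}.$$
This proves part 1.

For part 2, at least one of $\sqrt p$ and $\gamma^2$ is at least $n\ell^{31}/2$. In the first case, the term $k=0$ in $R_n(\kappa_-,\nu_-)$ equals one. In the second case, $\kappa_-=c_0/2$ and $\nu_-\ge n^{\epsilon/3}$ for large $n$. The term $k=\lceil3/(2\epsilon)\rceil$ then equals $(c_0/2)^k$, which does not depend on $n$. Apply Theorem 2. ∎

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* **30**.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics* **50**.

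Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* **106**.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* **39**.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101**.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* **31**.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Luo, R., Liu, A. and Wang, Y. (2019). Combining smoothing spline with conditional Gaussian graphical model for density and graph estimation. arXiv:1904.00204.

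Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics* **34**.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* **2**.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11**.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* **5**.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics* **43**.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**.

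Sankaranarayanan, M., Hrytsenko, Y., Rotter, J. I., Sofer, T. and Mukherjee, R. (2025). Asymptotic inference for constrained regression. arXiv:2512.12953.

Sohn, K.-A. and Kim, S. (2012). Joint estimation of structured sparsity and output structure in multiple-output regression via inverse-covariance regularization. *Proceedings of AISTATS*.

Tan, K. M., London, P., Mohan, K., Lee, S.-I., Fazel, M. and Witten, D. (2014). Learning graphical models with hubs. *Journal of Machine Learning Research* **15**.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**. Numbering follows arXiv:1602.08006.

Wytock, M. and Kolter, Z. (2013). Sparse Gaussian conditional random fields: algorithms, theory, and application to energy forecasting. *Proceedings of ICML*.

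Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research* **11**.
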